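\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Dtag}{\mc{D}_{\sf tag}}
\newcommand{\Dprod}{\mc{D}_{\sf prod}}

\title{Hardness of Learning DNFs from Few Examples\\ using Polynomial Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constant $t$, a $t$-term DNF on $n$ variables can be learnt from $O(n)$ examples, but Valiant's polynomial time algorithm uses about $n^t$. Ghoshal and Saket (2019) showed that it is NP-hard to learn a $2$-term DNF using constantly many halfspaces, and noted that one quadratic threshold suffices. We show that raising the degree of the hypothesis has an unavoidable cost in data. Consider polynomial time algorithms that output any function of constantly many polynomial thresholds of any constant degree, and need only reach accuracy $1/2+\nu$ for a constant $\nu>0$. We prove the following.
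\begin{itemize}
\item Unless ${\sf NP}={\sf RP}$, they cannot learn $2$-term DNF from $n\cdot\mathrm{polylog}(n)$ examples.
\item If random constraint satisfaction problems are hard to refute below the spectral threshold, they need $n^{t/2-\eps}$ examples to learn $t$-term DNF. This holds already for sparse points, where it is tight for every even $t$.
\item Under the large alphabet form of that assumption, they need $k^{t-\eps}$ examples to learn $t$-term DNF with $k$ literals. This matches the Winnow algorithm for every $t$.
\end{itemize}
The proofs rest on two reductions which show that a DNF learner using few examples must also learn a noisy {\sf AND}. These reductions apply to arbitrary hypotheses.
\end{abstract}

\section{Introduction}

A $t$-term DNF is an {\sf OR} of $t$ {\sf AND}s of boolean literals. On $n$ variables it is described by $O(tn)$ bits, so for constant $t$ it can be learnt in the PAC model~\cite{Val84} from $O(n)$ examples if running time is no concern. The classical efficient algorithm rewrites it as a CNF of width $t$, and pays with $O(n^t)$ examples~\cite{Val84,PV88}. This is the textbook illustration of trading data for time. Shalev-Shwartz, Shamir and Tromer~\cite{SST12} open their study of such tradeoffs with it, and point out that no lower bound shows the trade to be necessary.

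Formally, an algorithm \emph{$\nu$-learns} a class $\mc C$ \emph{using} a class $\mc H$ \emph{from $m$ examples} if the following holds. Given $m$ samples from any distribution over point-label pairs that is consistent with a member of $\mc C$, it outputs with probability at least $2/3$ a hypothesis in $\mc H$ of accuracy at least $1/2+\nu$. A degree-$d$ \emph{polynomial threshold function} (PTF) is $\pos(p(x))$, where $p$ is a real polynomial of degree at most $d$ and $\pos(y)=\mathbf 1\{y\ge0\}$. We write $\mc H_{d,\ell}$ for the class of all boolean functions of $\ell$ degree-$d$ PTFs.

One way to avoid the trade would be to learn efficiently using a class of VC dimension $O(n)$, and a series of works has ruled out the natural candidates. Pitt and Valiant~\cite{PV88} showed that it is NP-hard to learn a $2$-term DNF using a $2$-term DNF. Alekhnovich et al.~\cite{ABFKP08} extended this to hypotheses with any constant number of terms, and Khot and Saket~\cite{KS08} to weak learning. Ghoshal and Saket~\cite{GS19} proved it for $\mc H_{1,\ell}$, the functions of constantly many halfspaces. Their instance simultaneously gives the hardness of learning a \emph{noisy} {\sf AND}, that is, one which is correct on all but a small fraction of the distribution.

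As \cite{GS19} observe, the degree in their theorem cannot be raised, because one degree-$t$ PTF learns a $t$-term DNF in polynomial time. Valiant's algorithm, linear programming over monomials and Winnow~\cite{Lit88} over products of literals all output such a hypothesis. For the hypotheses that do work, the remaining question is a quantitative one:
\begin{equation}
\text{How many examples are needed to efficiently learn a $t$-term DNF using PTFs?}\label{eqn:ques}
\end{equation}
Counting gives no answer, since a brute force search finds a good PTF from $O(n)$ examples. Our first result is that the gap is real already for two terms, under a worst case assumption.

\begin{theorem}\label{thm:two}
Let $d,\ell,c\in\mathbb N$ and $\nu>0$ be constants. Unless ${\sf NP}={\sf RP}$, no polynomial time algorithm $\nu$-learns $2$-term DNF using $\mc H_{d,\ell}$ from $n(\log n)^c$ examples.
\end{theorem}

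Any learner using $\mc H_{1,\ell}$ can be made to use $O(n)$ examples, by uniform convergence. Thus the case $d=1$ recovers the hardness of learning $2$-term DNF in \cite{GS19}. Under the Projection Games Conjecture~\cite{Mos15} our proof gives the bound $n^{1+\Omega(1)}$.

Our main result is that the exponent grows linearly with $t$. It relies on Assumption~\ref{ass:csp}, which says that the $q$-ary analogue of random $t$-SAT is hard to refute below the spectral threshold.

\begin{theorem}\label{thm:main}
Let $t\ge2$, $d,\ell\in\mathbb N$ and $\nu,\eps>0$ be constants.
\begin{itemize}
\item[(a)] Suppose Assumption~\ref{ass:csp} holds for constant alphabets. Then no polynomial time algorithm $\nu$-learns $t$-term DNF using $\mc H_{d,\ell}$ from $n^{t/2-\eps}$ examples. For some constant $s$, this holds even if every point has at most $s$ ones.
\item[(b)] Suppose Assumption~\ref{ass:csp} holds when the alphabet size equals the number of variables. Then no polynomial time algorithm $\nu$-learns $t$-term DNF with at most $k$ literals using $\mc H_{d,\ell}$ from $k^{t-\eps}\,\mathrm{polylog}(n)$ examples.
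\end{itemize}
\end{theorem}

Both exponents are attained by a single degree-$t$ PTF. For (a) and even $t$, Appendix~\ref{sec:upper} learns from $O(n^{t/2}\log n)$ sparse examples. For (b) and every $t$, Winnow learns from $O(k^t\log n)$ examples~\cite{Lit88,Lit89}, since the negation of the target is an {\sf OR} of at most $k^t$ products of $t$ literals. In these two regimes we therefore answer \eqref{eqn:ques} up to $\eps$ in the exponent.

The reductions behind these theorems do not depend on the form of the hypothesis, and they have the following consequence for unrestricted learners. Say that \emph{$\zeta$-noisy {\sf AND} is weakly learnable} if a polynomial time algorithm reaches accuracy $1/2+1/\mathrm{polylog}(n)$ on every distribution with balanced labels on which some {\sf AND} has error at most $\zeta$.

\begin{theorem}\label{thm:any}
Let $\nu,\eps,\kappa>0$ and $t\ge 2$ be constants, and allow arbitrary circuits as hypotheses.
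\begin{itemize}
\item[(a)] If $2$-term DNF can be $\nu$-learnt in polynomial time from $n^{1+\kappa}$ examples, then $(n^{-\kappa}/\log^3n)$-noisy {\sf AND} is weakly learnable.
\item[(b)] Suppose Assumption~\ref{ass:csp} holds for polylogarithmic alphabets. If $t$-term DNF can be $\nu$-learnt in polynomial time from $n^{t/2-\eps}$ examples, then $(1/\log^2n)$-noisy {\sf AND} is weakly learnable.
\end{itemize}
\end{theorem}

For comparison, the weak learner of Awasthi, Blum and Sheffet~\cite{ABS10} tolerates noise of about $n^{-1/3}$. We do not prove that noisy {\sf AND} is hard for arbitrary hypotheses, so Theorem~\ref{thm:any} is a reduction and not a lower bound. We also do not determine the exponent of $n$ when neither the points nor the formula are sparse.

\subsection{Other Related Work}

Decatur, Goldreich and Ron~\cite{DGR99}, Servedio~\cite{Ser00} and \cite{SST12} separated efficient from information theoretic sample complexity under cryptographic assumptions, for specially constructed classes. Daniely, Linial and Shalev-Shwartz~\cite{DLS13} did so for agnostically learning halfspaces over sparse vectors, assuming that random 3-SAT is hard to refute. Blanc, Koch, Strassle and Tan~\cite{BKST25} obtained separations from NP-hardness. Theirs hold for all hypotheses, but concern classes built from NP verifiers, and they ask about classes for which a tradeoff has long been conjectured. Theorem~\ref{thm:two} treats such a class, at the price of restricting the hypothesis.

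Hypothesis independent hardness is known for DNFs with a growing number of terms~\cite{DS16,DV21}, and recently for juntas and decision trees from subexponential LWE~\cite{Var26}. The reduction of Daniely and Vardi~\cite{DV21} spends one term on each satisfying assignment of a predicate. For fixed $t$ it thus gives an exponent of order $\log t$ at best, whereas ours is linear in $t$.

A noisy {\sf AND} is NP-hard to weakly learn using a CNF of bounded width~\cite{KS08}, a halfspace~\cite{FGRW12}, or a function of halfspaces~\cite{GS19}. Bhattacharyya, Ghoshal and Saket~\cite{BGS18} handled PTF hypotheses when the target is a noisy halfspace, and \cite{GS19} ask for the same with a noisy {\sf AND}. We need a version of this with additional symmetry, and prove it as Theorem~\ref{thm:base}. On the algorithmic side, Diakonikolas, Kane and Ren~\cite{DKR25} learn a noisy {\sf AND} in time $2^{\tilde O(n^{1/3})}$.

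\subsection{Overview of the Reduction}

We flip all labels, and work with {\sf OR}s and $t$-clause CNFs from now on.

A reduction for our problem cannot output a distribution that is consistent with a CNF in the YES case and fools all PTFs in the NO case. Valiant's algorithm would tell the two apart. Our distributions are therefore only required to \emph{look} consistent to an algorithm that sees few examples. We start from a noisy {\sf OR} whose errors all fall on $0$-labeled points, and hide these errors in two ways.

The first way attaches a short random tag to every example. A second clause, over the tag variables, is then chosen after the sample has been drawn, so as to reject the examples on which the {\sf OR} errs. It acts as a Bloom filter~\cite{Blo70}, and is close in spirit to the exception lists of Board and Pitt~\cite{BP92}. With $n$ tag variables it absorbs about $n/\log n$ errors. At noise rate $\eta$, samples of size about $n/(\eta\log n)$ are thus exactly consistent with a $2$-clause CNF.

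The second way needs $q$ interchangeable {\sf OR}s, of which every $1$-point satisfies all and every $0$-point satisfies at most half. We make many copies of this instance and arrange them in $t$ groups. An example occupies one copy in each group. Choosing one of the $q$ {\sf OR}s in every copy gives a $t$-clause CNF, and each $0$-labeled example imposes one random $t$-ary constraint on the choices. A large sample makes these constraints unsatisfiable. However, a learner that failed for this reason would refute a random constraint satisfaction problem. Below the refutation threshold the learner must therefore succeed, and we use its success to solve Label Cover. Turning a learner into a refutation algorithm follows \cite{DLS13}. Here the argument is used to show that the learner \emph{succeeds} on a distribution for which it has no guarantee.

\subsection{Simplified Distribution and Sketch of Analysis}

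To see how the noisy {\sf OR} is built, take one variable for each vertex $v$ on the large side of a Label Cover instance and each label of $v$. A \emph{noise atom} picks a vertex $u$ on the small side and a sparse random set of its labels, and switches on the neighbouring labels that project into this set. A $0$-point is a union of several atoms. A $1$-point is a $0$-point together with a \emph{signal}, which switches on all labels of one random vertex. The {\sf OR} given by a satisfying labeling always sees the signal, and rarely sees the noise.

Suppose that in the NO case a hypothesis detects the signal at many vertices, each time by a monomial in at most $d$ labels. By soundness, the projections of these monomials to a typical neighbour $u$ include many disjoint sets. A fresh atom then switches on one of the monomials with constant probability. So whatever the signal does, one more atom does as well. But when there are many atoms, one more rarely matters.

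For PTFs the atom must match the signal in magnitude. We use an idea of \cite{GS19}: each variable is replaced by many copies, the noise is dense among them, and the signal occupies a single copy. As in \cite{GS19}, we then bound the pointwise disagreement under a coupling of $0$-points and $1$-points, which handles functions of several PTFs at once.

\subsection{Organization}

Section~\ref{sec:prelim} contains the preliminaries. Section~\ref{sec:red} describes the reduction, whose completeness and soundness are analyzed in Sections~\ref{sec:comp} and~\ref{sec:sound}. Section~\ref{sec:proofs} deduces the three theorems. Sections~\ref{sec:dom} and~\ref{sec:cube} prove the two lemmas used for soundness, and Appendix~\ref{sec:upper} gives the upper bound for sparse points.

\section{Preliminaries}\label{sec:prelim}

We use the following consequence of hypercontractivity~\cite[Chapter 10]{OD14}. The second statement follows from the first by the Paley--Zygmund inequality.

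\begin{theorem}\label{thm:hyper}
Let $F$ be a polynomial of degree at most $d$ in independent bits, each taking both values with probability at least $\lambda$. Then $\E[F^4]\le(9/\lambda)^d\,\E[F^2]^2$, and $\Pr[F^2\ge\E[F^2]/4]\ge\frac12(\lambda/9)^d$.
\end{theorem}

\subsection{Label Cover}

An instance $\mc L$ consists of a bipartite multigraph $(V,U,E)$, label sets $[M]$ for $V$ and $[M']$ for $U$, and a map $\pi_e:[M]\to[M']$ for each edge. A labeling $\sigma$ satisfies $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$, and $\val(\mc L)$ is the largest fraction of edges satisfied by a labeling. A random vertex of $V$ or $U$ always means the endpoint of a uniformly random edge. We write $N$ for the size of $\mc L$, label sets included.

\begin{theorem}\label{thm:lc}
It is NP-hard to distinguish $\val(\mc L)=1$ from $\val(\mc L)\le\alpha$ in each of these settings.
\begin{itemize}
\item[(i)] $\alpha>0$ is any constant, and $M,M'$ are constants depending on $\alpha$ \cite{ALMSS98,Raz98}.
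\item[(ii)] $\alpha=(\log N)^{-c}$ for any constant $c$ \cite{MR10}, \cite[Corollary 1.4]{DS14}.
\end{itemize}
\end{theorem}

\subsection{Random Constraint Satisfaction}

Let $q$ be even, and consider variables $z_1,\dots,z_r\in[q]$. A \emph{constraint} consists of distinct indices $i_1,\dots,i_t\in[r]$ and sets $H_1,\dots,H_t\subseteq[q]$ of size $q/2$. It requires that $z_{i_g}\notin H_g$ for at least one $g\in[t]$. In a random instance the constraints are uniform and independent. For $q=2$ this is random $t$-SAT. A circuit \emph{refutes} random instances with a given number of constraints if it accepts every satisfiable instance and rejects at least half of all instances.

\begin{assumption}[for an alphabet size $q=q(r)\le r$]\label{ass:csp}
For all $t\ge2$, $\eps>0$ and $b$, and all sufficiently large $r$ for which $q$ is even, no circuit of size $r^b$ refutes random instances with $\lfloor(rq)^{t/2-\eps}\rfloor$ constraints.
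\end{assumption}

For constant $q$ this is a nonuniform instance of the usual conjecture on random constraint satisfaction, which goes back to Feige~\cite{Fei02}. Spectral refutation works from about $r^{t/2}$ constraints~\cite{AOW15}. Each constraint supports a $(t-1)$-wise uniform distribution, in which an odd number of its conditions hold, and Kothari, Mori, O'Donnell and Witmer~\cite{KMOW17} prove matching sum-of-squares lower bounds for such constraints. For growing $q$, the threshold $(rq)^{t/2}$ is the one suggested by the same spectral method applied to the $rq$ indicator variables. This range has been studied much less.

The assumption implies ${\sf NP}\not\subseteq{\sf BPP}$, since for $t=3$ and small $\eps$ almost all instances are unsatisfiable.

\section{Hardness Reduction}\label{sec:red}

Points of the base instance are boolean matrices with $D$ rows and $q$ columns. For a set $B$ of rows, let
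\[
\hit_B(x)=\{z\in[q]: x_{w,z}=1\text{ for some }w\in B\}.
\]
Thus $B$ defines one {\sf OR} in each column, and $\hit_B(x)$ lists those that $x$ satisfies. A distribution is \emph{symmetric} if it is invariant under permutations of the columns.

\begin{theorem}\label{thm:base}
For all $d\in\mathbb N$ and $\gamma\in(0,1)$ there are integers $R,C$ such that the following holds. Given a Label Cover instance $\mc L$, an integer $\Lambda\ge2d$ and a multiple $q$ of $\Lambda$, one can sample in time $\mathrm{poly}(N,q)$ from symmetric distributions $\mu_0,\mu_1$ on $\{0,1\}^{D\times q}$. Here $N\le D\le(N\Lambda)^C$, the number $D$ does not depend on $q$, and every point has at most $q(M\Lambda)^C$ ones.
\begin{itemize}
\item {\bf Completeness:} If $\val(\mc L)=1$, there is a set $B$ of rows such that $|\hit_B(x)|=q$ on the support of $\mu_1$, and $|\hit_B(x)|\le dRq/\Lambda$ on the support of $\mu_0$.
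\item {\bf Soundness:} If $\val(\mc L)\le1/(C\Lambda^d)$, there is a coupling $(x^0,x^1)$ of $\mu_0$ and $\mu_1$ such that $\Pr[\pos(p(x^0))\ne\pos(p(x^1))]\le\gamma$ for every polynomial $p$ of degree at most $d$.
\end{itemize}
\end{theorem}

\subsection{The Base Distributions}

Put $c_d=1/(8(d+1)(9d+18)^d)$ and $\delta=\gamma c_d/8$. Choose $R=R(d,\delta)$ so that Lemma~\ref{lem:cube} holds in dimension $R+1$, and set
\[
K=((d+1)\Lambda)^d,\quad T=\Big\lceil\frac{8K}{\delta}\Big\rceil,\quad
Q=\Big\lceil\frac{32(8d+16)^d(4d\Lambda M)^{2d}}{\delta}\Big\rceil,\quad
W=\Big\lceil\frac{2(RT+1)^2}{\gamma}\Big\rceil.
\]
Replace every $v\in V$ by $W$ twins, each with its own copy of the edges of $v$. This preserves the value of $\mc L$, and we keep the name $V$ for the new vertex set.

{\it Coordinate Set.} There is a row $(v,i,h)$ for each $v\in V$, $i\in[M]$ and $h\in[Q]$. Unused rows are added if needed to make $D\ge N$. To \emph{fill} a row with $Z\subseteq[q]$ is to add the indicator vector of $Z$ to it. The distributions are given in Figure~\ref{fig:dist}. They are symmetric, and they have the stated size and sparsity for large enough $C$.

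\begin{figure}[ht]
\begin{mdframed}
{\bf Noise atom $Y$.} Start from the zero matrix.
\begin{enumerate}
\item Sample a random $u\in U$, and independent uniform edges $e_1,\dots,e_T$ at $u$. Let $v_\tau\in V$ be the other endpoint of $e_\tau$.
\item Independently for each $j\in[M']$, split $[q]$ at random into $\Lambda$ blocks of equal size, and sample $g_j\in\{0,\dots,d\}$ uniformly. Let $Z_j$ be the union of $g_j$ distinct random blocks.
\item Sample $\rho\in\{\frac1{d+2},\dots,\frac{d+1}{d+2}\}$ uniformly. Independently for each $\tau\in[T]$, $i\in[M]$ and $h\in[Q]$, with probability $\rho$ fill row $(v_\tau,i,h)$ with $Z_{\pi_{e_\tau}(i)}$.
\end{enumerate}
{\bf Signal $P$.} Sample a random $v\in V$ and a uniform $h\in[Q]$. Let $P=P_{v,h}$ be the matrix in which the rows $(v,i,h)$, $i\in[M]$, are filled with $[q]$ and all other rows are zero.

\medskip
{\bf Output.} Sample atoms $Y_1,\dots,Y_R$, uniform bits $\xi_1,\dots,\xi_R$ and a signal $P$, all independently, and put $X=\sum_a\xi_aY_a$. Let $x^0=\min(X,1)$ and $x^1=\min(X+P,1)$, entrywise. Their laws are $\mu_0$ and $\mu_1$.
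\end{mdframed}
\caption{The distributions $\mu_0$, $\mu_1$ and their coupling}\label{fig:dist}
\end{figure}

\subsection{The Point-Label Distributions}

From any pair $\mu_0,\mu_1$ we build two distributions of examples. In both, the label $a$ is a uniform bit.
\begin{itemize}
\item $\Dtag$. Let $\mu_0,\mu_1$ have $n_0$ variables, and add $n_0$ \emph{tag variables}. A point is a sample of $\mu_a$ together with a tag, obtained by switching on $\lceil\log_2(40m')\rceil$ independent uniform tag variables. The number $m'$ is defined below.
\item $\Dprod$. There is a copy $(g,i)$ of the matrix variables for each $g\in[t]$ and $i\in[r]$, so $n=trDq$. Sample distinct $i_1,\dots,i_t\in[r]$ uniformly. Place independent samples of $\mu_a$ in the copies $(g,i_g)$, and set all other variables to $0$.
\end{itemize}

\subsection{Testing a Learner}

Let $\mc A$ be a polynomial time $\nu$-learner that uses $m\ge1$ examples. If on some input it exceeds its running time or leaves its hypothesis class, we replace its output by the constant $0$. A \emph{pool} is a list of $m'=\lceil64m/\nu^2\rceil$ examples. We run $\mc A$ on $m$ uniform draws from the pool, and say that it \emph{passes} if its hypothesis $f$ has accuracy at least $1/2+\nu$ on the whole pool.

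\begin{lemma}\label{lem:test}
If the pool is consistent with a member of the concept class, then $\mc A$ passes with probability at least $2/3$. If the pool consists of independent samples from a distribution $\mc D$, then
\[
\Pr[\mc A\text{ passes}]\le\Pr[f\text{ has accuracy at least }1/2+\nu/2\text{ on }\mc D]+1/1000.
\]
\end{lemma}
\begin{proof}
The first claim is the guarantee of $\mc A$ for the uniform distribution on the pool. For the second, condition on the examples drawn and on $f$. At most $\nu m'/4$ examples were drawn, and the others are still independent samples from $\mc D$. If $f$ has accuracy below $1/2+\nu/2$, passing requires the number of these that it classifies correctly to exceed its mean by $\nu m'/4$. By Hoeffding's inequality this has probability at most $e^{-\nu^2m'/8}\le e^{-8}$.
\end{proof}

\section{Completeness}\label{sec:comp}

Suppose that $\sigma$ satisfies every edge of $\mc L$, and let $B=\{(v,\sigma(v),h):v\in V,\ h\in[Q]\}$. The signal fills a row of $B$ with $[q]$. An atom at $u$ can fill rows of $B$ only with the single set $Z_{\sigma(u)}$, which has size at most $dq/\Lambda$. There are at most $R$ atoms, so the completeness part of Theorem~\ref{thm:base} follows.

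The next two lemmas show that a learner using few examples passes on the derived distributions. They apply to any pair $\mu_0,\mu_1$.

\subsection{Two Clauses}

\begin{lemma}\label{lem:tag}
Suppose that a monotone {\sf OR} $\mc C_1$ satisfies $\Pr_{\mu_0}[\mc C_1=1]\le\eta$ and $\Pr_{\mu_1}[\mc C_1=0]\le1/(40m')$, where
\begin{equation}
\eta\,m'\lceil\log_2(40m')\rceil\le n_0/40.\label{eqn:tag}
\end{equation}
Then a learner for $2$-clause CNF passes on a pool from $\Dtag$ with probability at least $0.6$.
\end{lemma}
\begin{proof}
Call a tag variable \emph{spoilt} if it is switched on in a $0$-labeled example of the pool that satisfies $\mc C_1$. Let $\mc C_2$ be the {\sf OR} of the unspoilt tag variables. Then $\mc C_1\wedge\mc C_2$ is false on every $0$-labeled example of the pool.

By \eqref{eqn:tag} and Markov's inequality, at most half of the tag variables are spoilt, except with probability $1/20$. Given the labels, the tags of the $1$-labeled examples are independent of the spoilt set. Each of them therefore falsifies $\mc C_2$ with probability at most $1/(40m')$. A union bound shows that the pool is consistent with $\mc C_1\wedge\mc C_2$ with probability at least $1-\frac1{20}-\frac1{40}-\frac1{40}=0.9$. Now apply Lemma~\ref{lem:test}.
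\end{proof}

\subsection{Many Clauses}

\begin{lemma}\label{lem:csp}
Fix $t$, $\eps>0$ and a polynomial time learner $\mc A$ for $t$-clause CNF. Suppose that Assumption~\ref{ass:csp} holds for $q=q(r)$. Then the following is true for all sufficiently large $r$. Let $\mu_0,\mu_1$ be symmetric distributions on $\{0,1\}^{D\times q}$ with $D\le r$, let $m'\le(rq)^{t/2-\eps}$, and let $B$ be a set of rows with
\begin{equation}
\Pr_{\mu_1}\big[|\hit_B(x)|<q\big]\le\frac1{10tm'},\qquad
\Pr_{\mu_0}\big[|\hit_B(x)|>q/2\big]\le\frac1{10tm'}.\label{eqn:fold}
\end{equation}
Then $\mc A$ passes on a pool from $\Dprod$ with probability at least $0.1$. It suffices that $\mc A$ learns CNFs with at most $trD$ literals, on points in the support of $\Dprod$.
\end{lemma}
\begin{proof}
Suppose that for infinitely many $r$ there is a counterexample $(\mu_0,\mu_1,B)$. We use it to refute random instances. Given an instance $\Phi$ with $\lfloor(rq)^{t/2-\eps}\rfloor$ constraints, build a pool with independent uniform labels. Examples labeled $1$ are sampled as in $\Dprod$. For an example labeled $0$, take the next unused constraint $(i_g,H_g)_{g\in[t]}$, and do the following independently for each $g$.
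\begin{enumerate}
\item Sample $x\sim\mu_0$. Choose a set $H'\subseteq[q]$ of size $q/2$, depending only on $x$, which contains $\hit_B(x)$ if this is possible.
\item Choose uniformly a permutation of $[q]$ that maps $H'$ onto $H_g$. Apply it to the columns of $x$, and place the result in copy $(g,i_g)$.
\end{enumerate}

{\it Satisfiable instances.} Let $(z_1,\dots,z_r)$ satisfy $\Phi$. Consider the CNF
\[
\bigwedge_{g\in[t]}\ \bigvee_{i\in[r]}\ \bigvee_{w\in B}x^{(g,i)}_{w,z_i},
\]
which has at most $trD$ literals. With probability at least $0.9$, neither event in \eqref{eqn:fold} occurs while the pool is built. In that case every $1$-labeled example satisfies all $t$ clauses. For a $0$-labeled example, its constraint provides a $g$ with $z_{i_g}\notin H_g$. The matrix placed in copy $(g,i_g)$ has its hit set inside $H_g$, so clause $g$ is false. Thus the pool is consistent with the CNF, and $\mc A$ passes with probability at least $0.6$ overall.

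{\it Random instances.} If $H_g$ is uniform, then the permutation in Step 2 is uniform and independent of $x$. By symmetry, the matrix it produces has law $\mu_0$. Hence for a random $\Phi$ the pool consists of independent samples from $\Dprod$, and $\mc A$ passes with probability less than $0.1$. By Markov's inequality, at least half of all instances have passing probability at most $0.2$.

Repeat the experiment polynomially many times, and accept if at least a $0.4$ fraction of the runs pass. By a Chernoff bound and a union bound over instances, one fixing of all the randomness accepts every satisfiable instance and rejects every instance with passing probability at most $0.2$. This randomness includes the samples of $\mu_0,\mu_1$, together with random orderings of each $H'$ and its complement, which determine the permutations. Hardwiring it gives a refuting circuit whose size is a fixed polynomial in $r$, contradicting Assumption~\ref{ass:csp}.
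\end{proof}

\section{Soundness Analysis}\label{sec:sound}

Take $C$ large enough that $\val(\mc L)\le1/(C\Lambda^d)$ implies
\begin{equation}
\val(\mc L)\le\frac{\delta}{4d^2K}.\label{eqn:val}
\end{equation}
We use two lemmas, proved in Sections~\ref{sec:dom} and~\ref{sec:cube}. The first says that an atom moves a polynomial as far as the signal does, with comparable probability. It is essential that $c_d$ depends on $d$ alone, because $R$ is chosen in terms of it and $\Lambda$ is then chosen in terms of $R$.

\begin{lemma}\label{lem:dom}
Assume \eqref{eqn:val}. For every polynomial $\phi$ of degree at most $d$ with $\phi(0)=0$, and every $\theta>0$,
\[
\Pr_Y\big[|\phi(Y)|\ge\theta\big]\ \ge\ c_d\Big(\Pr_P\big[|\phi(P)|\ge\theta\big]-\delta\Big).
\]
\end{lemma}

Call an ordered pair of reals $(y,y')$ a \emph{jump} if $y'\ne y$ and $|y'-y|\ge|y|$. Note that $\pos(y)\ne\pos(y')$ implies that $(y,y')$ is a jump. The second lemma says that low degree polynomials rarely jump.

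\begin{lemma}\label{lem:cube}
For all $d$ and $\delta>0$, and all sufficiently large $R'$, every polynomial $F$ of degree at most $d$ on $\{0,1\}^{R'}$ satisfies
\[
\Pr_{\xi,a}\big[(F(\xi),F(\xi^{\oplus a}))\text{ is a jump}\big]\le\delta.
\]
Here $\xi$ and $a\in[R']$ are uniform, and $\xi^{\oplus a}$ is $\xi$ with bit $a$ flipped.
\end{lemma}

\begin{proof}[Proof of soundness in Theorem~\ref{thm:base}]
We use the coupling of Figure~\ref{fig:dist}. Fix $p$, condition on $X$, and let $\phi(y)=p(X+y)-p(X)$. If $p(X)\ne0$, put $\theta=|p(X)|$. Otherwise let $\theta>0$ be smaller than every nonzero value of $|\phi|$ on the finite supports of $Y$ and $P$. In both cases, for $y$ in these supports, $(p(X),p(X+y))$ is a jump exactly when $|\phi(y)|\ge\theta$. Applying Lemma~\ref{lem:dom} and averaging over $X$ gives
\[
\Pr\big[(p(X),p(X+P))\text{ is a jump}\big]\le\delta+c_d^{-1}\Pr\big[(p(X),p(X+Y_{R+1}))\text{ is a jump}\big],
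\]
where $Y_{R+1}$ is a fresh atom.

Now fix the atoms and apply Lemma~\ref{lem:cube} to $F(\xi)=p(\sum_{a\le R+1}\xi_aY_a)$. After averaging over the atoms, all directions $a$ have the same jump probability, so we may take $a=R+1$. Conditioning on $\xi_{R+1}=0$ shows that the probability on the right above is at most $2\delta$. Hence
\[
\Pr\big[\pos(p(X))\ne\pos(p(X+P))\big]\le\delta+2\delta/c_d\le\gamma/2.
\]
Finally, the construction samples $RT+1$ vertices of $V$, whose twin indices are uniform and independent. They are distinct except with probability $(RT+1)^2/W\le\gamma/2$. When they are distinct no row is filled twice, so $x^0=X$ and $x^1=X+P$.
\end{proof}

In the NO case it follows that
\begin{equation}
\text{every $f\in\mc H_{d,\ell}$ has accuracy at most $\tfrac12+\tfrac{\ell\gamma}2$ on $\Dtag$, and at most $\tfrac12+\tfrac{t\ell\gamma}2$ on $\Dprod$.}\label{eqn:no}
\end{equation}
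Indeed, couple a $0$-point and a $1$-point by giving them the same tag, or the same indices $i_g$, and change the matrices from $x^0$ to $x^1$ one at a time. With everything else fixed, each of the $\ell$ polynomials has degree at most $d$ in the matrix being changed. Each step therefore alters the value of $f$ with probability at most $\ell\gamma$.

\section{Proofs of the Main Theorems}\label{sec:proofs}

In the first two proofs we take $\gamma=\nu/(2t\ell)$. By \eqref{eqn:no} and Lemma~\ref{lem:test}, a learner using $\mc H_{d,\ell}$ then passes with probability at most $1/1000$ in the NO case.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $t=2$. Take $\mc L$ from Theorem~\ref{thm:lc}(ii) with $\alpha=(\log N)^{-d(c+2)-1}$, and put $q=\Lambda=\lceil(\log N)^{c+2}\rceil$. Then $\alpha\le1/(C\Lambda^d)$ for large $N$. Test the learner on a pool from $\Dtag$, where $n_0=Dq$ and $n=2n_0$.

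In the YES case let $\mc C_1=\bigvee_{w\in B}x_{w,1}$. It always holds under $\mu_1$. By symmetry it holds with probability at most $\eta=dR/\Lambda$ under $\mu_0$. We have $m'=O(n\log^cn)$ and $\log n=\Theta(\log N)$, so the left side of \eqref{eqn:tag} is $O(n/\log n)$. By Lemma~\ref{lem:tag} the learner passes with probability at least $0.6$. The test thus decides Label Cover, so ${\sf NP}\subseteq{\sf BPP}$, which implies ${\sf NP}={\sf RP}$.
\end{proof}

If Label Cover is NP-hard with $\alpha=N^{-\beta}$, as the Projection Games Conjecture asserts for some $\beta>0$, we may take $\Lambda=\lceil N^{\beta/2d}\rceil=n^{\Omega(1)}$ instead. Then \eqref{eqn:tag} holds for some $m=n^{1+\Omega(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=2dR$, and take $\mc L$ from Theorem~\ref{thm:lc}(i) with $\alpha=1/(C\Lambda^d)$. Let $r=\Lambda D^b$, for a large integer $b$ depending on $t$ and $\eps$. Test the learner on a pool from $\Dprod$.

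For (a), put $q=\Lambda$. Then $n=O(r^{1+1/b})$, so $m=n^{t/2-\eps}$ gives $m'\le(rq)^{t/2-\eps/4}$ for large $N$. Every point has at most $s=tq(M\Lambda)^C$ ones, and $s$ is a constant.

For (b), put $q=r$ and $k=trD=O(r^{1+1/b})$. Then $m=k^{t-\eps}\mathrm{polylog}(n)$ gives $m'\le r^{t-\eps/2}=(rq)^{t/2-\eps/4}$ for large $N$.

In the YES case both probabilities in \eqref{eqn:fold} are zero, because $dRq/\Lambda=q/2$. By Lemma~\ref{lem:csp}, the learner passes with probability at least $0.1$ on every sufficiently large YES instance. The proof of that lemma uses $B$, but sampling from $\Dprod$ does not. The test is therefore a polynomial time randomized algorithm for Label Cover. This gives ${\sf NP}\subseteq{\sf BPP}$, contradicting Assumption~\ref{ass:csp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Flip the labels and add a variable for each negated literal. The target is now a monotone {\sf OR} of a set $B$ of the $2n$ variables, with error at most $2\zeta$ on each label. Let $\lambda_a$ be the law of the coordinatewise {\sf OR} of $\lceil\log n\rceil$ independent points with label $a$. The target fails under $\lambda_1$ with probability at most $(2\zeta)^{\log n}=n^{-\omega(1)}$. It holds under $\lambda_0$ with probability at most $\eta=2\zeta\lceil\log n\rceil$.

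For (a), use $\Dtag$ with $\mu_a=\lambda_a$. Since $m'=O(n^{1+\kappa})$, the left side of \eqref{eqn:tag} is $O(n/\log n)$, and Lemma~\ref{lem:tag} applies.

For (b), use $\Dprod$ with $D=2n$, $r=D^b$ and $q=2\lceil\log^2r\rceil$, and let $\mu_a$ have $q$ independent columns with law $\lambda_a$. As before, $m'\le(rq)^{t/2-\eps/4}$ for large $b$. Since $\eta\le1/4$, Hoeffding's inequality gives $\Pr_{\mu_0}[|\hit_B(x)|>q/2]\le e^{-q/8}$. Thus \eqref{eqn:fold} holds, and Lemma~\ref{lem:csp} applies.

In both cases Lemma~\ref{lem:test} shows that, with probability at least $0.09$, we obtain an $f$ of accuracy at least $1/2+\nu/2$ on the derived distribution. A derived point with label $a$ is computed from $L=\mathrm{polylog}(n)$ independent original points with label $a$, and from independent randomness. Pick one of the $L$ positions uniformly and reserve it for the input. Fill the earlier positions with random $1$-points and the later ones with random $0$-points, and fix the remaining randomness. By telescoping, the resulting hypothesis has expected accuracy at least $1/2+\nu/(2L)$ on the original distribution. Its accuracy is therefore at least $1/2+\nu/(4L)$ with probability $\Omega(\nu/L)$. Repeating the procedure and keeping the best hypothesis on fresh examples completes the proof.
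\end{proof}

\section{Main Structural Lemma}\label{sec:dom}

This section proves Lemma~\ref{lem:dom}. Let $\beta=\Pr_P[|\phi(P)|\ge\theta]$. Call $v\in V$ \emph{good} if $|\phi(P_{v,h})|\ge\theta$ for at least $\delta Q/2$ values of $h$. A random vertex is good with probability at least $\beta-\delta/2$.

{\bf Decoding short lists.} For $I\subseteq[M]$ and sets $(S_i)_{i\in I}$ of columns, define a vector $\Delta_{v,I}((S_i)_{i\in I})\in\mathbb R^Q$ whose $h$-th coordinate is
\[
\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\phi\big(\text{the matrix with row $(v,i,h)$ filled with $S_i$ for $i\in I'$, and zero elsewhere}\big).
\]
If bits $y_i$ indicate which of these rows are filled, this is the coefficient of $\prod_{i\in I}y_i$ in the multilinear expansion of $\phi$. It vanishes if $I=\emptyset$ or $|I|>d$. Hence
\[
\big(\phi(P_{v,h})\big)_{h\in[Q]}=\sum_{1\le|I|\le d}\Delta_{v,I}([q],\dots,[q]).
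\]
The sum has at most $M^d$ terms. So every good $v$ has a nonempty set $I_v$ of at most $d$ labels with
\begin{equation}
\big\|\Delta_{v,I_v}([q],\dots,[q])\big\|_2\ge\theta\sqrt{\delta Q/2}\,/M^d.\label{eqn:big}
\end{equation}
Call an edge $e=(v,u)$ good if $v$ is good, and in that case put $J_e=\pi_e(I_v)$. We now follow the three steps that generate an atom.

{\bf Step 1: many disjoint projections.} Call $u\in U$ \emph{rich} if, for every $J\subseteq[M']$ with $|J|\le dK$, at least a $\delta/4$ fraction of the edges at $u$ are good and satisfy $J_e\cap J=\emptyset$. For every other $u$, fix a set $J_u$ that violates this condition.

Label each good $v$ by a random element of $I_v$, and each $u$ that is not rich by a random element of $J_u$, if there is one. A good edge with $J_e\cap J_u\ne\emptyset$ is satisfied with probability at least $1/(d^2K)$. By \eqref{eqn:val}, such edges form at most a $\delta/4$ fraction of all edges. So at most a $\delta/2$ fraction of all edges are good and end at a vertex that is not rich, and therefore
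\begin{equation}
\Pr[u\text{ is rich}]\ge\beta-\delta.\label{eqn:rich}
\end{equation}
Let $u$ be rich. Scan $e_1,e_2,\dots$, and select an edge if it is good and $J_e$ is disjoint from the sets of all edges selected so far. Until $K$ edges have been selected, each new edge is selected with probability at least $\delta/4$. The expected number of edges scanned is at most $4K/\delta\le T/2$. Thus with probability at least $1/2$, the atom contains $K$ good edges whose sets $J_e$ are pairwise disjoint. Condition on this.

{\bf Step 2: a large coefficient vector.} Fix a selected edge $e=(v,u)$, and let
\[
G_e=\Delta_{v,I_v}\big((Z_{\pi_e(i)})_{i\in I_v}\big).
\]
Condition on the partitions of $[q]$ for $j\in J_e$. Then $G_e$ is a vector valued polynomial of degree at most $d$ in at most $d\Lambda$ bits, which indicate the blocks included in the sets $Z_j$. At the all ones point it equals the vector in \eqref{eqn:big}. This value is the sum of its at most $(2d\Lambda)^d$ multilinear coefficients. Each coefficient is in turn a signed sum of at most $2^d$ values at points of Hamming weight at most $d$. So at some point of weight at most $d$,
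\begin{equation}
\|G_e\|_2\ \ge\ \frac{\theta\sqrt{\delta Q/2}}{(4d\Lambda M)^d}\ \ge\ 4(8d+16)^{d/2}\,\theta.\label{eqn:G}
\end{equation}
If this point includes $g_j$ blocks for label $j$, then it is sampled with probability
\[
\prod_{j\in J_e}\frac1{(d+1)\binom{\Lambda}{g_j}}\ \ge\ \frac1{((d+1)\Lambda)^d}=\frac1K.
\]
The sets $J_e$ are disjoint, so the events \eqref{eqn:G} are independent over the $K$ selected edges. With probability at least $1-1/e>1/2$ one of them holds, say for $e=e_\tau$. Condition on this, and on all the sets $Z_j$.

{\bf Step 3: from coefficients to values.} Now $\phi(Y)=F(y)$, where $F=\sum_Sa_S\prod_{w\in S}y_w$ is multilinear of degree at most $d$ in the bits $y$ that decide which rows are filled. For $h\in[Q]$ let $S_h=\{(\tau,i,h):i\in I_v\}$. These sets are distinct, and $(a_{S_h})_h=G_e$.

When the bits have bias $\rho$, the coefficient of $F$ at $S$ in the orthonormal Fourier basis is $(\rho(1-\rho))^{|S|/2}A_S(\rho)$, where $A_S(\rho)=\sum_{S'\supseteq S}a_{S'}\rho^{|S'\setminus S|}$. The vector $A(\rho)=(A_{S_h}(\rho))_h$ is a polynomial in $\rho$ of degree at most $d$, with $A(0)=G_e$. Its $(d+1)$-st finite difference vanishes, so
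\[
A(0)=\sum_{i=1}^{d+1}(-1)^{i+1}\binom{d+1}{i}A\Big(\frac i{d+2}\Big).
\]
Hence one of the $d+1$ possible values of $\rho$ has $\|A(\rho)\|_2\ge2^{-d-1}\|G_e\|_2$. For this value, Parseval's identity, the bound $\rho(1-\rho)\ge1/(2d+4)$ and \eqref{eqn:G} give
\[
\E[F^2]^{1/2}\ \ge\ (2d+4)^{-d/2}\,2^{-d-1}\|G_e\|_2\ \ge\ 2\theta.
\]
By Theorem~\ref{thm:hyper}, $|F|\ge\theta$ with probability at least $\frac12(9d+18)^{-d}$.

Multiplying the probabilities of the three steps, an atom at a rich vertex has $|\phi(Y)|\ge\theta$ with probability at least $\frac12\cdot\frac12\cdot\frac1{d+1}\cdot\frac12(9d+18)^{-d}=c_d$. Together with \eqref{eqn:rich}, this proves the lemma. \qed

\section{Low Degree Polynomials Rarely Jump}\label{sec:cube}

This section proves Lemma~\ref{lem:cube}. The lemma is a qualitative relative of the polynomial restriction lemma of Kabanets, Kane and Lu~\cite{KKL17}. We give a short direct proof.

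Reveal $\xi$ in rounds, where in each round every hidden coordinate is revealed independently with probability $1/2$. Let $\mc F_j$ be the information available after $j$ rounds, and let $V_j=\E[F^2\mid\mc F_j]$. This is a martingale. Theorem~\ref{thm:hyper}, applied to the hidden coordinates, gives $\E[F^4\mid\mc F_j]\le\Gamma V_j^2$ with $\Gamma=18^d$. Define
\[
\omega_j=\Var(V_{j+1}\mid\mc F_j)/V_j^2,
\]
with $\omega_j=0$ if $V_j=0$. Then $0\le\omega_j\le\Gamma$.

We first claim that for every $j$,
\begin{equation}
\Pr\Big[\sum_{i\ge j}\omega_i\le32\Gamma^2\ \Big|\ \mc F_j\Big]\ge\frac1{8\Gamma}.\label{eqn:restart}
\end{equation}
Condition on $\mc F_j$. The claim is trivial if $V_j=0$, so normalize $V_j=1$. Let $\mc E$ be the event that $V_i\ge1/2$ for all $i\ge j$. Stopping at the first $i$ with $V_i<1/2$ shows that $\E[F^2\mathbf 1_{\neg\mc E}]\le1/2$. Thus $\E[F^2\mathbf 1_{\mc E}]\ge1/2$, and Cauchy--Schwarz gives $\Pr[\mc E]\ge1/(4\Gamma)$. Also, $\sum_{i\ge j}\Var(V_{i+1}\mid\mc F_i)$ has expectation at most $\E[F^4]\le\Gamma$, so it exceeds $8\Gamma^2$ with probability at most $1/(8\Gamma)$. If it does not exceed $8\Gamma^2$ and $\mc E$ holds, then $\sum_{i\ge j}\omega_i\le32\Gamma^2$. This proves \eqref{eqn:restart}.

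Cut the rounds into stretches, ending a stretch as soon as its values $\omega_i$ sum to more than $32\Gamma^2$. Each stretch begins at a stopping time and contributes at most $33\Gamma^2$. By \eqref{eqn:restart}, each stretch is the last with conditional probability at least $1/(8\Gamma)$. Therefore $\E\sum_i\omega_i\le264\Gamma^3$. For any integer $J$ we can thus fix $j<J$ with $\E[\omega_j]\le264\Gamma^3/J$.

Given $\mc F_j$, the function $F^2$ has degree at most $2d$ in the hidden coordinates. Each of its Fourier characters is completely revealed in the next round with probability at least $4^{-d}$. Hence $\Var(V_{j+1}\mid\mc F_j)\ge4^{-d}\Var(F^2\mid\mc F_j)$, and Chebyshev's inequality yields
\begin{equation}
\Pr\big[F(\xi)^2<V_j/2\big]\le4^{d+1}\cdot264\Gamma^3/J.\label{eqn:cheb}
\end{equation}
Let $n_j$ be the number of coordinates still hidden. Choose $a$ uniformly among them, or uniformly in $[R']$ if there are none. The reveal times are symmetric and independent of $\xi$, so $(\xi,a)$ is uniformly distributed. If $n_j\ge1$, the Fourier formula for total influence gives
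\begin{equation}
\E\big[(F(\xi^{\oplus a})-F(\xi))^2\mid\mc F_j\big]\le4dV_j/n_j.\label{eqn:inf}
\end{equation}
In that case there is no jump when $V_j=0$. When $V_j>0$, a jump requires either $F(\xi)^2<V_j/2$ or $(F(\xi^{\oplus a})-F(\xi))^2\ge V_j/2$. By \eqref{eqn:cheb}, \eqref{eqn:inf} and Markov's inequality, the probability of a jump is at most
\[
4^{d+1}\cdot264\Gamma^3/J+\E\big[\min(1,8d/n_j)\big].
\]
Choose $J$ to make the first term at most $\delta/2$. Since $n_j$ is binomial with mean at least $2^{-J}R'$, the second term is at most $\delta/2$ for all large $R'$, uniformly in $F$. \qed

\appendix
\section{A Matching Upper Bound for Sparse Points}\label{sec:upper}

The following is an application of matrix multiplicative weights~\cite{TRW05}, along the lines of online matrix prediction~\cite{HKS12}.

\begin{proposition}
Let $t$ be an even constant and $s\ge1$ a constant. On points with at most $s$ ones, $t$-term DNF can be learnt to any constant error in polynomial time from $O(n^{t/2}\log n)$ examples, using one degree-$t$ PTF.
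\end{proposition}
\begin{proof}
Pass to the negated formula, a $t$-clause CNF, and use labels $y=\pm1$. The number of true literals in clause $g$ is an affine function $\langle w_g,(1,x)\rangle$. If the clause is true on all $s$-sparse points, replace this function by the constant $1$. Otherwise the clause has at most $s$ negated literals. In both cases $\|w_g\|^2\le n+s^2$, and the function takes integer values in $[0,2s]$.

Let $\psi=(1,x)^{\otimes t/2}$, let $w'=\bigotimes_{g\le t/2}w_g$ and $w''=\bigotimes_{g>t/2}w_g$, and put
\[
w=(w',w'',1),\qquad A_x=\begin{pmatrix}0&\psi\psi^{\sf T}&0\\ \psi\psi^{\sf T}&0&0\\0&0&-1\end{pmatrix}.
\]
Then $w^{\sf T}A_xw=2\prod_g\langle w_g,(1,x)\rangle-1$, so $y\,w^{\sf T}A_xw\ge1$. Moreover $\|A_x\|\le(2s)^{t/2}$ and $\|A_xw\|^2\le3(2s)^{3t/2}$.

Set $\eta=\frac16(2s)^{-3t/2}$. Start from $\Theta=0$ and predict the sign of $\Tr(e^\Theta A_x)$, which is a polynomial in $x$ of degree at most $t$. On a mistake, add $\eta yA_x-\eta^2A_x^2$ to $\Theta$.

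We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. By the Golden--Thompson inequality, an update therefore increases $\Tr\,e^\Theta$ by at most $\eta y\Tr(e^\Theta A_x)$, which is nonpositive on a mistake. So the largest eigenvalue of $\Theta$ stays $O(\log n)$. This remains true if $e^\Theta$ is computed only to a suitable inverse polynomial accuracy. On the other hand, each update increases $w^{\sf T}\Theta w$ by at least $\eta/2$. The number of mistakes is thus $O(\|w\|^2\log n)=O(n^{t/2}\log n)$. The standard conversion to PAC learning~\cite{Lit89} outputs one of the intermediate hypotheses, and has the stated sample size.
\end{proof}

\end{document}
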